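# The Exponential Benefit of Early-Stopped Mixup for Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup trains a network on convex combinations of pairs of examples. Existing separations compare it with standard training of one particular model. We show that Mixup changes what the whole class of shift-invariant networks can learn in polynomial time. Our data have a common feature and a rare feature. The label is shift-invariant, but the features favor certain positions. Standard training of any shift-invariant network needs exponentially many gradient evaluations, or exponentially small gradient noise, to beat random guessing on the rare data. Under a standard lattice assumption, it fails in polynomial time even with exact gradients. In contrast, a two-layer convolutional network learns the same data in polynomial time by taking two gradient steps with Mixup and then fitting its output layer without Mixup. This holds for fixed or Beta-distributed mixing weights and for arbitrary label weights. Finally, when the mixing weight is bounded away from 0 and 1, Mixup that is never switched off is also exponentially slow, for every architecture. Thus early-stopped Mixup can be exponentially faster than both of the methods it combines.

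## 1 Introduction

Mixup (Zhang et al., 2018) replaces two examples $(x_1,y_1)$ and $(x_2,y_2)$ by the input $\lambda x_1+(1-\lambda)x_2$ with a correspondingly mixed label. It uses no domain knowledge and adds no information to the training set, yet it often improves test accuracy. What can a network learn with Mixup that it cannot learn without it?

Zou, Cao, Li and Gu (2023) made three observations on this question. The gain survives when labels are mixed with a weight $g\neq\lambda$, so linearity does not fully explain it. Mixing lets common features boost rare ones. The boost occurs early, so Mixup can later be turned off. However, their negative result concerns one network with quadratic activation, on linearly separable data. Mixup might therefore only be repairing a defect that another activation, loss or regularizer would also repair. Their analysis also does not show that turning Mixup off is ever necessary.

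We identify a benefit that no such change can provide. A convolutional neural network (CNN) with circular padding and global pooling has the same output, and hence the same gradient, on all shifts of an image. Standard training therefore cannot exploit the fact that photographers tend to center their subjects. A mixture of two images depends on their *relative* position, which pooling does not erase. A filter that has learned a common feature fires where that feature lies, and its gradient records whatever the other image contains at that spot. The common feature acts like the reference beam of a hologram.

Our contributions are as follows, where $d$ is the dimension of a patch.

- We prove an $e^{\Omega(d)}$ lower bound for standard training with noisy gradients, valid for every shift-invariant architecture, loss and optimizer (Theorem 4.1). Assuming that lattice problems are hard, every polynomial-time form of standard training of such networks fails (Theorem 4.2).
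- We prove that early-stopped Mixup learns the same data with a two-layer leaky ReLU CNN in polynomial time (Theorem 4.3). The result covers every even Lipschitz labeling rule with a margin, and an inverse-polynomial positional bias suffices. To our knowledge, this is the first superpolynomial computational separation between Mixup and standard training.
- We prove that stopping is necessary (Theorem 4.4). Mixing reveals the rare feature but hides the labels that depend on it. Mixup alone fails, and so does standard training followed by Mixup.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $u_+=\max\{u,0\}$, and $\mathrm{sign}(0)=1$. The constants $c,C$ and the degrees of polynomials are absolute in the lower bounds. In the upper bounds they may depend on the activation and on the law of the mixing weights.

## 2 Related Work

**Theory of Mixup.** Zhang et al. (2021) and Carratino et al. (2022) view Mixup as regularization, and Chidambaram et al. (2022) study the minimizer of its loss. The closest works are Zou et al. (2023), Chidambaram et al. (2023) and, for CutMix, Oh and Yun (2024). Each compares training methods on a specified two-layer network. Oh and Yun (2023) obtain a sample-size gap for logistic regression that is exponential in a separability parameter. That gap is statistical and concerns one estimator, whereas ours is computational and holds against a class of algorithms. Switching Mixup off, and the harm of prolonged Mixup, were also studied by Yu et al. (2021) and Liu et al. (2023).

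**Learning with Invariance.** Shao et al. (2022) and Lawrence et al. (2025) show that imposing a symmetry can be statistically costly when the inputs are not symmetrically distributed. The latter also find strong asymmetry in benchmark datasets. Kiani et al. (2024) prove hardness results for invariant networks. We show that Mixup gives an invariant network access to the asymmetry it would otherwise discard.

**Computational Aspects of Feature Learning.** The hardness of periodic labels is due to Song et al. (2017), Shamir (2018) and Song et al. (2021). Comparing noisy training with training on random labels follows Abbe and Sandon (2020). Our lower bounds for standard training adapt these ideas. Layer-wise training, and the use of one learned feature to find another, follow Damian et al. (2022) and Abbe et al. (2022). Biased inputs can make hard targets easy (Daniely and Malach, 2020; Abbe et al., 2023; Cornacchia et al., 2025). In those works standard gradients see the bias, while here only mixed gradients do.

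## 3 Problem Setting

### 3.1 Data Model

An input $x=(x^{(1)},\dots,x^{(P)})$ has $P\ge2$ patches in $\mathbb R^d$. A *shift* is a cyclic permutation of the patches. The common feature $v$ and the rare feature $v'$ are orthonormal, and $\Pi$ is the projection onto $v^\perp$.

**Definition 3.1.** Fix $\rho\in(0,1)$, a function $\phi:\mathbb R\to\mathbb R$ and a distribution $\pi$ on positions. To sample $(x,y)\sim\mathcal D$, draw independent patches $\xi^{(p)}\sim N(0,\Pi)$ and put $t_p=\langle v',\xi^{(p)}\rangle$.

- **Common data** (probability $1-\rho$). Draw a uniform $y\in\{\pm1\}$ and a position $J\sim\pi$. Obtain $x$ from $\xi$ by adding $yv$ to patch $J$.
- **Rare data** (probability $\rho$). Set $y=\mathrm{sign}\sum_p\phi(t_p)$. Let $x$ be a shift of $\xi$, chosen by an arbitrary, possibly randomized, function of $(t_1,\dots,t_P)$.

The label is a shift-invariant function of $x$, so invariant networks are a suitable model class. The *positional bias* is
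$$\mu=\mathbb E\big[\langle v',x^{(J)}\rangle\mid\text{rare}\big],\qquad J\sim\pi\text{ independent of }(x,y).$$
We also write $\nu=\mathbb E[y\langle v',x^{(J)}\rangle\mid\text{rare}]$. The test error of a classifier $f$ conditional on rare data is $\mathrm{Err}_{\rm rare}(f)$.

The lower bounds use the **centered instance** with frequency $\gamma\ge1$. Here $J=1$, the shift moves the patch with the largest $t_p$ to position 1, and $\phi$ is a positive multiple of $\cos(\gamma t)$. Then $\mu=\mathbb E\max_pt_p\ge1/2$. We set $\Lambda=\min\{d,\gamma^2/P\}$.

### 3.2 Neural Network Function

The positive result uses the two-layer CNN
$$F(x)=\sum_{r=1}^ma_r\Phi_r(x),\qquad \Phi_r(x)=\sum_{p=1}^P\sigma\big(\langle w_r,x^{(p)}\rangle+b_r\big),$$
where $\sigma(u)=\max\{u,\kappa u\}$ for a fixed $\kappa\in(0,1)$.

### 3.3 Training Algorithms

Let $\ell(F,y)=\log(1+e^{-yF})$ and $\mathcal L=\mathbb E\,\ell(F(x),y)$. Given two independent examples and independent weights $(\lambda,g)\in[0,1]^2$, define
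$$z=\lambda x_1+(1-\lambda)x_2,\qquad \tilde y=gy_1+(1-g)y_2,$$
$$\mathcal L_{\rm mix}=\mathbb E\big[g\,\ell(F(z),y_1)+(1-g)\,\ell(F(z),y_2)\big].$$
The label weight $g$ may depend on $\lambda$ in any way.

**Assumption 3.2.** There are $u_0\in(0,1)$ and $\theta\in(0,1]$ such that each of $\lambda$, $1-\lambda$ and $|2\lambda-1|$ lies in any interval $I\subset[0,u_0]$ with probability at most $C|I|^\theta$.

This covers every fixed $\lambda\in(1/2,1)$, every Beta distribution, and the uniform distribution on $[1/2,1]$.

**Early-stopped Mixup.** Initialize $a_r=a_0s_r$ with uniform signs $s_r$, and draw $b_r$ uniformly from $[-b_0,b_0]$, all independently. The biases stay fixed.

- *Phase 1.* Take $T_0$ gradient steps of size $\eta_0$ on the filters $w_r$, using $\mathcal L_{\rm mix}$.
- *Phase 2.* Take $T_1$ gradient steps of size $\eta_1$ on the output weights $a$, using $\mathcal L$.

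**General gradient methods.** A *$(T,\tau)$-method*, with $\tau\le1$, adaptively chooses $T$ functions $q$ with $|q(x,y)|\le1+\|x\|$ and then outputs any $\pm1$-valued classifier. Each query is answered with independent $N(0,\tau^2)$ noise added.

- A *standard query* requires $q$ to be shift-invariant in $x$, and returns $\mathbb E\,q(x,y)$.
- A *Mixup query* allows any $q$, and returns $\mathbb E[g\,q(z,y_1)+(1-g)\,q(z,y_2)]$.

Each gradient coordinate of a shift-invariant network is a standard query after rescaling or clipping. So $T$ is the number of steps times the number of parameters. Depth, activation, initialization, loss and update rule are unrestricted. Weight decay, label smoothing and Gaussian input noise are included.

## 4 Main Theory

In the lower bounds, $v$ is known and $v'$ is a uniformly random unit vector in $v^\perp$.

**Theorem 4.1 (Standard training).** On the centered instance, every $(T,\tau)$-method that uses only standard queries satisfies
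$$\mathbb E\,\mathrm{Err}_{\rm rare}\ \ge\ \frac12-\frac{C\sqrt{TPd}}{\tau}\,e^{-\Lambda/32}.$$
The same bound holds for arbitrary queries, mixed or unmixed, if each example first receives an independent uniformly random shift.

The next result removes the gradient noise. Call a learning algorithm *position-blind* if it outputs a shift-invariant classifier whose law is unchanged when the training inputs are shifted individually. This includes standard training of any shift-invariant network, with any batch size and any reuse of data.

**Theorem 4.2 (Exact gradients).** Assume that no polynomial-time quantum algorithm approximates the lattice problem GapSVP within polynomial factors. Let $\gamma\ge6\sqrt d$ and $\gamma,P\le\mathrm{poly}(d)$. Then no polynomial-time position-blind algorithm achieves $\mathbb E\,\mathrm{Err}_{\rm rare}\le\frac12-1/\mathrm{poly}(d)$ on the centered instance.

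Two steps of Mixup remove this barrier, for the whole family in Definition 3.1.

**Theorem 4.3 (Early-stopped Mixup).** Under Assumption 3.2 there is $c>0$ with the following property. Let $\phi$ be even and $L$-Lipschitz, with $|\phi(0)|\le L$ and $\mathbb P(|\sum_p\phi(t_p)|<1)\le\varepsilon$. Let $K$ be an integer such that
$$K\ge\max\{L,\,P,\,1/\rho,\,1/\varepsilon,\,1/|\mu|\},\qquad \rho\log K\le c.$$
There are $m,a_0,b_0,\eta_0,\eta_1,T_1,\tau_0$ between $1/\mathrm{poly}(K)$ and $\mathrm{poly}(K)$, depending on the data model only through $K$, for which the following holds.

Run early-stopped Mixup with $T_0=2$, from any filters of norm at most $\tau_0$, with every gradient computed to Euclidean accuracy $\tau_0$. With probability at least $1-1/K$,
$$\mathbb P_{\mathcal D}\big(yF(x)\le0\big)\le6\rho\varepsilon,\qquad\text{so that}\qquad \mathrm{Err}_{\rm rare}\le6\varepsilon.$$
Fresh mini-batches of total size $d\cdot\mathrm{poly}(K)$ give the required accuracy with probability at least $1-1/K$.

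The order of the two phases is essential.

**Theorem 4.4 (Mixup without stopping).** Suppose $\lambda\in[\lambda_0,1-\lambda_0]$ almost surely. Take the centered instance, with $\phi$ replaced by $-\phi$ with probability $1/2$. Every $(T,\tau)$-method that makes no standard query after a Mixup query satisfies
$$\mathbb E\,\mathrm{Err}_{\rm rare}\ \ge\ \frac12-\frac{C\sqrt{TPd}}{\tau}\,e^{-\lambda_0^2\Lambda/8}.$$

The random sign only expresses that the labeling rule is not known in advance.

**Corollary 4.5.** Fix $\lambda\in(1/2,1)$ and $g\in[0,1]$. Take the instance of Theorem 4.4 with $P\le\mathrm{poly}(d)$, $\gamma=6\sqrt{Pd}$ and $1/\mathrm{poly}(d)\le\rho\le1/\log^2d$. For large $d$:

| Training schedule | Error on rare data | Cost $T/\tau^2$ |
|---|---|---|
| Standard only | at most $0.49$ in expectation | at least $e^{\Omega(d)}$ |
| Mixup only | at most $0.49$ in expectation | at least $e^{\Omega(d)}$ |
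| Standard, then Mixup | at most $0.49$ in expectation | at least $e^{\Omega(d)}$ |
| Mixup, then standard | at most $1/d$ with probability $1-O(1/d)$ | at most $\mathrm{poly}(d)$ |

If instead $P\le\mathrm{polylog}(d)$, $\gamma=\sqrt P\log d$ and $\rho=1/\log^2d$, the first three schedules cost $d^{\Omega(\log d)}$. Early-stopped Mixup then reaches error $1/\log d$ with $d\cdot\mathrm{polylog}(d)$ samples.

## 5 Overview of the Analysis

### 5.1 Feature Learning of Standard Training

Let $\bar{\mathcal D}$ be the law of an example after a uniformly random shift. Standard queries have the same value under $\mathcal D$ and $\bar{\mathcal D}$. Under $\bar{\mathcal D}$ a rare input is exactly Gaussian, so only its oscillating label carries information about $v'$.

Let $\mathcal D_0$ be $\bar{\mathcal D}$ with the rare labels replaced by fair coins. It does not depend on $v'$.

**Lemma 5.1.** On the centered instance, every fixed function $Q$ of two labeled examples with $|Q|\le1+\|x_1\|+\|x_2\|$ satisfies
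$$\mathbb E_{v'}\big(\mathbb E_{\bar{\mathcal D}\otimes\bar{\mathcal D}}Q-\mathbb E_{\mathcal D_0\otimes\mathcal D_0}Q\big)^2\le CPd\,e^{-\Lambda/16}.$$

### 5.2 Feature Learning of Mixup Training

Mixup on $\mathcal D$ escapes this argument because mixing does not commute with symmetrization. This fact holds for any finite group and any data with asymmetric moments.

**Proposition 5.2.** Let $U$ be uniform on a finite group of orthogonal maps, and let $x$ have all moments. Let $k$ be the least degree at which $M_k(w)=\mathbb E\langle w,x\rangle^k$ is not invariant. For fixed $\lambda$, let $z$ mix two independent copies of $x$, and let $\bar z$ mix two independent copies of $Ux$. The invariant neuron $f_n(z)=\mathbb E_U\langle Uw,z\rangle^n$ satisfies $\mathbb Ef_n(z)=\mathbb Ef_n(\bar z)$ for $n<2k$, and
$$\mathbb Ef_{2k}(z)-\mathbb Ef_{2k}(\bar z)=\binom{2k}{k}\lambda^k(1-\lambda)^k\,\mathrm{Var}_U M_k(Uw).$$

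*Proof.* By the binomial theorem, the difference at degree $n$ is
$$\sum_j\binom nj\lambda^j(1-\lambda)^{n-j}\,\mathrm{Cov}_U\big(M_j(Uw),M_{n-j}(Uw)\big).$$
A term vanishes unless both $j\ge k$ and $n-j\ge k$. ∎

The new signal is a variance, so pooling cannot cancel it. This also sheds light on Zou et al. (2023). Their quadratic network is invariant under sign changes of patches, while their features always carry the same sign. Their coupling between common and rare features is a label-weighted version of the case $k=1$.

For our network, Phase 1 is driven by
$$G(w,b)=\mathbb E\Big[\tilde y\sum_p\sigma'\big(\langle w,z^{(p)}\rangle+b\big)z^{(p)}\Big].$$
For $u\in[0,u_0]$, define
$$A(u)=\mathbb E\big[g(1-\lambda)\mathbf 1_{\lambda>u}+(1-g)\lambda\mathbf 1_{1-\lambda>u}\big],$$
$$B(u)=\mathbb E\big[(1-g)(1-\lambda)\mathbf 1_{\lambda>u}+g\lambda\mathbf 1_{1-\lambda>u}\big].$$
The constants $A=A(0)$ and $B=B(0)$ sum to 1. Both are at least $\mathbb E\min\{\lambda,1-\lambda\}>0$, whatever $g$ is.

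**Lemma 5.3.** Let $\phi$ be even, $s\in\{\pm1\}$ and $b\ne0$. Put $\alpha=s\sigma'(b)B(1-\rho)$, $\chi=-s\,\mathrm{sign}(b)$ and $u=|b/\alpha|$. If $u\le u_0$, then
$$sG(0,b)=\alpha v,\qquad sG(\alpha v,b)=\alpha v+c_\chi(u)v+\beta_\chi(u)v',$$
where
$$\beta_\chi(u)=\tfrac12(1-\kappa)\rho(1-\rho)\big(A(u)\mu+\chi B(u)\nu\big).$$
Moreover $|c_\chi|\le1$, and $A(\cdot),B(\cdot),c_\chi(\cdot)$ are $\theta$-Hölder on $[0,u_0]$ with constant $C$.

The first step thus learns $v$, and the second uses $v$ to learn $v'$. The term $A(u)\mu$ pairs the label of a common example with the input of a rare one. It is unaffected by how hard the rare labels are.

Phase 2 is convex, so it only needs a rich enough first layer. Put $R=10\sqrt{\log K}$. We call the first layer *ready* if $\|w_r\|\le K^2/2$ and $|b_r|\le1$ for all $r$, and the following hold for a constant $c_0>0$.

1. For every interval $I\subset[-R-3,R+3]$ of length $K^{-3}$, some neuron satisfies $\|w_r-\alpha v-\beta v'\|\le K^{-16}$ and $-b_r/\beta\in I$. Here $\alpha,\beta$ may depend on $I$, with $|\alpha|\le K/2$ and $c_0K^{-2}\le|\beta|\le1$.
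2. Two neurons $r_+,r_-$ satisfy $\|w_{r_+}-w_{r_-}-\Delta v\|+|b_{r_+}-b_{r_-}|\le K^{-16}$ for some $\Delta\ge c_0$.

**Lemma 5.4.** Under the conditions of Theorem 4.3, suppose the first layer is ready and $\|a\|\le1$. Run Phase 2 with $\eta_1=1/(mK^6)$, $T_1=mK^{31}$ and gradient errors at most $K^{-31}/\sqrt m$. It ends with $\mathcal L\le4\rho\varepsilon$.

### 5.3 Implications for Early Stopping

The second example in a mixture blurs the first, and this erases an oscillating label.

**Lemma 5.5.** On the centered instance with $\lambda\in[\lambda_0,1-\lambda_0]$, for $j=1,2$,
$$\big|\mathbb E[y_j\mathbf 1\{x_j\text{ rare}\}\mid z,\lambda,g]\big|\le\omega:=2e^{-\lambda_0^2\gamma^2/(2P)}.$$

Mixup training therefore behaves almost exactly as if the rare labels were random. Its benefit lies in the filters it passes to Phase 2. The moment of switching needs little tuning.

**Proposition 5.6.** On the centered instance with fixed $\lambda\in(1/2,1)$ and $\gamma^2\ge CP\log K$, Theorem 4.3 holds for every $T_0$ with $2\le T_0\le c/(\rho\log K)$.

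## 6 Conclusion

Mixup lets an invariant network use positional regularities of the data, and this can turn an exponentially hard problem into an easy one. On the same problem, stopping Mixup gives a second exponential gain.

The comparison with standard training is within the class of exactly shift-invariant networks. A learner that sees absolute positions can read $v'$ from the average input. The positive result uses layer-wise training, and its polynomial is large. The necessity of stopping is proved for noisy population gradients with $\lambda$ bounded away from 0 and 1. We report no experiments, and how much of Mixup's practical gain comes from this mechanism remains open.

## Appendix A: Detailed Proofs for Standard Training

### A.1 Three Elementary Facts

**Lemma A.1.** Suppose $|\psi|\le1$ and $\psi(t+\pi/\gamma)=-\psi(t)$ almost everywhere. If $S$ is Gaussian with any mean and variance $V$, then $|\mathbb E\psi(S)|\le2e^{-\gamma^2V/2}$.

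*Proof.* The function $\psi$ has period $2\pi/\gamma$ and mean zero over a period. The $k$-th Fourier coefficient of the law of $\gamma S\bmod2\pi$ has modulus $e^{-k^2\gamma^2V/2}$. With $\varrho=e^{-\gamma^2V}$, Parseval and Cauchy–Schwarz give $|\mathbb E\psi(S)|^2\le2\sum_{k\ge1}\varrho^{k^2}$. This is at most $4\varrho$ if $\varrho\le1/4$. Otherwise the claim is trivial. ∎

Next, let $H,H'$ be independent copies of a bounded random element of a Hilbert space. For any fixed $q$,
$$\mathbb E\langle q,H\rangle^2=\langle q\otimes q,\mathbb E[H\otimes H]\rangle\le\|q\|^2\big(\mathbb E\langle H,H'\rangle^2\big)^{1/2}.\tag{A.1}$$

Finally, for $\gamma\ge1$ and $u>0$,
$$\mathbb P\Big(\Big|\sum_p\cos(\gamma t_p)\Big|\le u\Big)\le C\sqrt u.\tag{A.2}$$
To see this, condition on $t_2,\dots,t_P$. The angle $\gamma t_1\bmod2\pi$ has bounded density, and the angles whose cosine lies in a given interval of length $2u$ have measure $O(\sqrt u)$.

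### A.2 Proof of Lemma 5.1

Write $Y_{v'}(\xi)=\mathrm{sign}\sum_p\cos(\gamma t_p)$ and $W_{v'}(\xi)=P\,\mathbf 1\{t_1=\max_pt_p\}$. Then $W_{v'}$ is the density of a centered rare input with respect to the law of $\xi$.

Let $v''$ be an independent copy of $v'$, and suppose first that $|\langle v',v''\rangle|\le1/2$. The mean patch $\bar\xi\sim N(0,\Pi/P)$ is independent of the differences $\xi^{(p)}-\bar\xi$. Condition on these differences and on $\langle v'',\bar\xi\rangle$. This fixes $Y_{v''}$, $W_{v'}$ and $W_{v''}$.

The variable $S=\langle v',\bar\xi\rangle$ remains Gaussian with variance at least $3/(4P)$. Adding $\pi/\gamma$ to $S$ changes the sign of $Y_{v'}$. Since $\mathbb E[W_{v'}W_{v''}]\le P$, Lemma A.1 gives
$$|\mathbb E_\xi Y_{v'}Y_{v''}|\le2e^{-3\gamma^2/(8P)},\qquad|\mathbb E_\xi Y_{v'}W_{v'}Y_{v''}W_{v''}|\le2Pe^{-3\gamma^2/(8P)}.$$
These two quantities never exceed $1$ and $P$, respectively. Also $\mathbb P(|\langle v',v''\rangle|>1/2)\le2e^{-(d-1)/8}$. Hence
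$$\mathbb E(\mathbb E_\xi Y_{v'}Y_{v''})^2\le Ce^{-\Lambda/8},\qquad\mathbb E(\mathbb E_\xi Y_{v'}W_{v'}Y_{v''}W_{v''})^2\le CP^2e^{-\Lambda/8}.\tag{A.3}$$

An input is rare exactly when all its patches are orthogonal to $v$. The density of $\bar{\mathcal D}$ with respect to $\mathcal D_0$ is therefore $1+h_{v'}$, where $h_{v'}(x,y)=\mathbf 1\{x\text{ rare}\}\,yY_{v'}(x)$ has mean zero. For two examples the density is $1+H_{v'}$, with
$$H_{v'}=h_{v'}\otimes1+1\otimes h_{v'}+h_{v'}\otimes h_{v'}.$$
If $\varrho=\langle h_{v'},h_{v''}\rangle=\rho\,\mathbb E_\xi Y_{v'}Y_{v''}$, then $|\langle H_{v'},H_{v''}\rangle|=|2\varrho+\varrho^2|\le3|\varrho|$. Finally $\mathbb E\|x\|^2\le Pd$, so $\mathbb EQ^2\le CPd$. The lemma follows from (A.1) and (A.3). ∎

### A.3 Proof of Theorem 4.1

In both parts of the theorem, each noiseless answer has the form $\mathbb E_{\bar{\mathcal D}\otimes\bar{\mathcal D}}Q$ with $Q$ as in Lemma 5.1. Let $\mathsf P_{v'}$ be the law of the transcript, including the method's own randomness. Let $\mathsf P_0$ be its law when $\bar{\mathcal D}$ is replaced by $\mathcal D_0$.

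Write $E_i(v')$ for the difference between the two noiseless answers to query $i$. By the chain rule,
$$\mathrm{KL}(\mathsf P_0\|\mathsf P_{v'})=\frac1{2\tau^2}\sum_{i=1}^T\mathbb E_{\mathsf P_0}E_i(v')^2.\tag{A.4}$$
Under $\mathsf P_0$ the queries are independent of $v'$. Lemma 5.1 and Pinsker's inequality therefore give
$$\mathbb E_{v'}\mathrm{TV}(\mathsf P_0,\mathsf P_{v'})\le C\sqrt{TPd}\,\tau^{-1}e^{-\Lambda/32}.$$

Under $\mathsf P_0$ the output $f$ is also independent of $v'$. Its error is $\frac12-\frac12\mathbb E_\xi[fY_{v'}W_{v'}]$. By (A.1) and (A.3), the expectation of this error is at least $\frac12-C\sqrt Pe^{-\Lambda/32}$. Subtracting the total variation bound proves the theorem. ∎

### A.4 Proof of Theorem 4.2

We use Corollary 3.2 of Bruna et al. (2021), rescaled to standard Gaussians. Let $\gamma\ge6\sqrt n$ and $\varsigma\in(0,1)$, with $\gamma/\varsigma\le\mathrm{poly}(n)$. For a uniformly random unit vector $v'\in\mathbb R^n$, consider samples
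$$(\xi,\ \gamma\langle v',\xi\rangle+e\bmod2\pi),\qquad\xi\sim N(0,I_n),\quad e\sim N(0,\varsigma^2).$$
Suppose a polynomial-time algorithm distinguishes these, with non-negligible advantage, from samples whose angle is uniform and independent of $\xi$. Then a polynomial-time quantum algorithm approximates GapSVP within polynomial factors.

Let a position-blind learner use $N$ examples and have expected rare error at most $\frac12-\epsilon_0$, where $N,1/\epsilon_0\le\mathrm{poly}(d)$. Its performance is unchanged when it is trained and tested on $\bar{\mathcal D}$.

Identify $v^\perp$ with $\mathbb R^n$, where $n=d-1$. Common examples can be generated without knowing $v'$. To generate a rare example, take $P$ of the given samples $(\xi^{(p)},\vartheta_p)$. Use the $\xi^{(p)}$ as patches and $\mathrm{sign}\sum_p\cos\vartheta_p$ as the label.

In the structured case, (A.2) and Markov's inequality show that this label is wrong with probability at most $C\sqrt u+P\varsigma/u$ for every $u>0$. Optimizing gives $C(P\varsigma)^{1/3}$. Choose $\varsigma=1/\mathrm{poly}(d)$ so that this is at most $\epsilon_0/(2N+2)$.

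Train on $N$ generated examples and test on one more rare example. The prediction matches the generated label with probability at least $\frac12+\frac{\epsilon_0}2$. With uniform angles the test label is an independent fair coin, so the probability is $\frac12$. This distinguishes the two cases. ∎

## Appendix B: Detailed Proofs for Mixup Training

### B.1 Basic Estimates

Since $1/K\le\rho\le c/\log K$, taking $c$ small makes $K$ larger than any given constant and ensures $\rho\le1/2$.

Every $e\in\mathbb R^d$ satisfies $\sum_p\mathbb E\langle e,x^{(p)}\rangle^2\le P\|e\|^2$. By convexity the same holds for $z$. Thus, for random scalars with $|h_p|\le h$, Cauchy–Schwarz gives
$$\Big\|\sum_p|\langle e,z^{(p)}\rangle|\Big\|_{L^2}\le P\|e\|,\qquad\Big\|\mathbb E\sum_ph_pz^{(p)}\Big\|\le P\|h\|_{L^2},\tag{B.1}$$
and likewise for $x$. In particular $\|\Phi_r\|_{L^2}\le K^3$, on clean or mixed inputs, whenever $\|w_r\|\le K^2/2$ and $|b_r|\le1$.

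A union bound over the Gaussian patches gives
$$\mathbb P\big(\max_p|\langle\Pi e,x^{(p)}\rangle|>R\|\Pi e\|\big)\le2Pe^{-R^2/2}\le2K^{-49}.\tag{B.2}$$
Also $|\mu|,|\nu|\le\mathbb E\max_p|t_p|\le2\sqrt{\log K}$.

### B.2 Proof of Lemma 5.3

Shifts preserve the sum of the patches, so $\mathbb E\sum_px^{(p)}=0$. Since $\phi$ is even, the rare label is unchanged under $\xi\mapsto-\xi$. Hence $\mathbb E[y\sum_px^{(p)}]=(1-\rho)v$. Expanding $\tilde y$ and $z$ and using independence gives
$$G(0,b)=\sigma'(b)\,\mathbb E[g\lambda+(1-g)(1-\lambda)]\,(1-\rho)v,$$
which is the first identity.

Let $Z_p=\langle v,z^{(p)}\rangle$. Then $\sum_p|Z_p|\le1$, and each nonzero $|Z_p|$ is one of $1,\lambda,1-\lambda,|2\lambda-1|$. By Assumption 3.2,
$$\mathbb P(\exists p:|Z_p|\in I)\le C|I|^\theta\quad\text{for every interval }I\subset(0,u_0].\tag{B.3}$$
Checking the two signs of $b$ shows that, almost surely,
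$$s\big(\sigma'(\alpha Z_p+b)-\sigma'(b)\big)=\chi(1-\kappa)\mathbf 1\{\chi Z_p>u\}.$$
Therefore
$$sG(\alpha v,b)=\alpha v+\chi(1-\kappa)\,\mathbb E\Big[\tilde y\sum_p\mathbf 1\{\chi Z_p>u\}z^{(p)}\Big].\tag{B.4}$$
Define $c_\chi(u)$ as the $v$-component of the last term. Its bound and Hölder continuity follow from $\sum_p|Z_p|\le1$ and (B.3). Hölder continuity of $A(\cdot)$ and $B(\cdot)$ follows from Assumption 3.2.

It remains to project the expectation in (B.4) onto $v^\perp$. Two rare examples contribute nothing, because all $Z_p$ vanish. Two common examples contribute nothing, because their noise is centered and independent of their labels and positions. In a common–rare pair, the indicator forces the common label to equal $\chi$. This leaves two cases, each of probability $\rho(1-\rho)/2$.

- If $x_1$ is common with label $\chi$ and $x_2$ is rare, the conditional contribution is $\mathbb E[\mathbf 1_{\lambda>u}(1-\lambda)(g\chi\mu+(1-g)\nu)]\,v'$.
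- If the roles are reversed, it is $\mathbb E[\mathbf 1_{1-\lambda>u}\,\lambda((1-g)\chi\mu+g\nu)]\,v'$.

No other direction appears, since the components of $\xi$ orthogonal to $v'$ are centered and independent of the rare label and the shift. The two contributions sum to $(\chi A(u)\mu+B(u)\nu)v'$. Multiplying by $\chi(1-\kappa)\rho(1-\rho)/2$ gives $\beta_\chi(u)v'$. ∎

### B.3 Proof of Lemma 5.4

We construct good output weights and then compare gradient descent with them.

**Approximating $\phi$.** Use condition 1 to select a neuron for each cell of the grid $K^{-3}\mathbb Z$ inside $[-R-1,R+1]$. Their distinct kinks $-b_r/\beta$ form a sequence $k_1<\dots<k_N$. We have $N=O(RK^3)$, $k_1\le-R$, $k_N\ge R$, and gaps at most $2K^{-3}$. On $[-R,R]$, the piecewise linear interpolant
$$\hat\phi(t)=\phi(k_1)+\sum_{j<N}d_j(t-k_j)_+,\qquad|d_j|\le2L,$$
satisfies $|\hat\phi-\phi|\le2LK^{-3}$.

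For $\beta\neq0$ we have
$$\sigma(\beta(t-k))=\beta^\circ(t-k)+(1-\kappa)|\beta|(t-k)_+,$$
where $\beta^\circ=\kappa\beta$ if $\beta>0$ and $\beta^\circ=\beta$ otherwise. So $\hat\phi$ is a combination of the selected activations with coefficients $O(LK^2)$, plus an affine function with coefficients $O(NLR)$.

Select two more neurons, with kinks in $[R,R+1]$ and $[R+2,R+3]$. They are affine on $[-R,R]$, and they represent the remaining affine function with coefficients $O(NLR^2K^2)$. Altogether,
$$\hat\phi(t)=\sum_je_j\,\sigma(\beta_jt+b_j)\ \text{ on }[-R,R],\qquad\sum_j|e_j|=O(R^3K^6)\le K^7.$$

**The comparator.** Define
$$\Psi(x)=K\sum_p\sum_je_j\,\sigma\big(\langle\alpha_jv+\beta_jv',x^{(p)}\rangle+b_j\big),$$
$$D(x)=\sum_p\Big[\sigma\big(\langle w_{r_-}+\Delta v,x^{(p)}\rangle+b_{r_-}\big)-\sigma\big(\langle w_{r_-},x^{(p)}\rangle+b_{r_-}\big)\Big],$$
and $\bar F=\Psi+K^{11}D$. On rare data $D=0$. On common data $yD\ge\kappa\Delta$.

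Let $\Omega$ be the event $\max_p|\langle v',x^{(p)}\rangle|\le R$.

- For rare data in $\Omega$, $y\bar F\ge K|\sum_p\phi(t_p)|-2$. The loss is at most 3, and it is at most $e^{2-K}$ when $|\sum_p\phi(t_p)|\ge1$.
- For common data in $\Omega$, each preactivation in $\Psi$ has modulus at most $K$. So $|\Psi|\le K^{10}$ and $y\bar F\ge\kappa c_0K^{11}-K^{10}\ge K$.
- Outside $\Omega$, the loss is at most $1+|\Psi|$, whose $L^2$ norm is at most $2K^{10}$. By (B.2), this event contributes $O(K^{-14})$.

Replace the idealized neurons in $\bar F$ by the actual ones. This gives output weights $a^*$ with $\|a^*\|\le3K^{11}$. By (B.1), the replacement changes the function by at most $3K^{11}PK^{-16}\le3K^{-4}$ in $L^2$. Since $\ell$ is 1-Lipschitz,
$$\mathcal L(a^*)\le3\rho\varepsilon+K^{-3}.$$

**Optimization.** We have $\mathbb E\sum_r\Phi_r^2\le mK^6$. Thus $\mathcal L$ is convex, $mK^6$-smooth and $\sqrt mK^3$-Lipschitz in $a$. Exact gradient descent ends with loss at most
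$$\mathcal L(a^*)+\frac{(4K^{11})^2}{2\eta_1T_1}=\mathcal L(a^*)+8K^{-3}.$$
The gradient descent map is nonexpansive at this step size. The gradient errors therefore move the final iterate by at most $\eta_1T_1K^{-31}/\sqrt m$, which changes the loss by at most $K^{-3}$. The final loss is at most $3\rho\varepsilon+10K^{-3}$. This is at most $4\rho\varepsilon$ because $\rho\varepsilon\ge K^{-2}$. ∎

### B.4 Proof of Theorem 4.3

**Parameters.** Fix $\chi\in\{\pm1\}$ with $|A\mu+\chi B\nu|=A|\mu|+B|\nu|$, and put $\beta_*=\beta_\chi(0)$. Lemma 5.3 gives
$$K^{-2}/C\le|\beta_*|\le\rho\sqrt{\log K},\qquad|\beta_\chi(u)-\beta_\chi(u')|\le C|\beta_*||u-u'|^\theta.\tag{B.5}$$

Let $\alpha_r,\chi_r,u_r$ be the quantities of Lemma 5.3 for $(s_r,b_r)$. Note that $|\alpha_r|\ge\kappa B/2$. Choose a constant $b_0\le\kappa Bu_0/4$, so that $u_r\le u_0/2$. Take it small enough that $|\beta_\chi(u)-\beta_*|\le|\beta_*|/2$ for all $u\le2b_0/(\kappa B)$. Then choose $c\le b_0/30$, which ensures $2|\beta_*|(R+3)\le b_0$.

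Let $\zeta\le K^{-20}$ be a fixed power of $1/K$, specified below. Set
$$\delta=K^{-\lceil17/\theta\rceil},\quad m=\frac K\delta,\quad a_0=\frac{\zeta}{mK^4},\quad\eta_0=\frac2{a_0},\quad\tau_0=\frac{a_0\zeta}2.$$
Take $\eta_1,T_1$ from Lemma 5.4. Its requirements on $\|a\|$ and on the gradient errors hold.

Call neuron $r$ *good* if $\chi_r=\chi$ and $|b_r|\ge\delta$. The sign $\chi_r$ is uniform and independent of $b_r$. Consider the cells of $\delta\mathbb Z$ inside $[-b_0,b_0]$. With probability at least $1-\delta^{-1}e^{-m\delta}\ge1-1/K$, each cell contains the bias of a neuron with $\chi_r=\chi$. On this event,
$$\text{every subinterval of }[-b_0,b_0]\text{ of length }4\delta\text{ contains the bias of a good neuron.}\tag{B.6}$$

**One Mixup step.** We have $\partial_F\ell(F,y)=\frac12(\tanh(F/2)-y)$. Up to an error $\eta_0\tau_0=\zeta$, one step therefore adds to $w_r$ the vector
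$$s_r\,\mathbb E\Big[\big(\tilde y-\tanh(F(z)/2)\big)\sum_p\sigma'\big(\langle w_r,z^{(p)}\rangle+b_r\big)z^{(p)}\Big].$$
By (B.1) its norm is at most $2P$. So all filters have norm at most $K^2/2$ during the first $K/6$ steps. During these steps $\|F(z)\|_{L^2}\le a_0mK^3$, and the $\tanh$ term contributes at most $Pa_0mK^3\le\zeta$. Hence
$$\big\|w_r^{(i+1)}-w_r^{(i)}-s_rG(w_r^{(i)},b_r)\big\|\le2\zeta.\tag{B.7}$$

**Stability.** Let $r$ be good, $\alpha\in\{0,\alpha_r\}$ and $\|e\|<\delta^2$. Put $\iota=\|e\|^{1/2}<|b_r|$. Replacing the filter $\alpha v$ by $\alpha v+e$ can change $\sigma'$ at patch $p$ only if
$$|\langle e,z^{(p)}\rangle|>\iota\quad\text{or}\quad|\alpha Z_p+b_r|\le\iota.$$
By Chebyshev's inequality, the first event occurs for some $p$ with probability at most $P\|e\|$. The second is impossible if $\alpha=0$. Otherwise it places $|Z_p|$ in an interval of length $O(\iota)$ inside $(0,2u_r)$. By (B.3), this occurs for some $p$ with probability $O(\iota^\theta)$. Now (B.1) gives
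$$\|G(\alpha v+e,b_r)-G(\alpha v,b_r)\|\le CK^2\|e\|^{\theta/4}.$$

Combining this with (B.7) and Lemma 5.3, every good neuron satisfies
$$w_r^{(1)}=\alpha_rv+e_1,\qquad w_r^{(2)}=\big(2\alpha_r+c_\chi(u_r)\big)v+\beta_\chi(u_r)v'+e_2,\tag{B.8}$$
where $\|e_1\|\le CK^2\zeta^{\theta/4}$ and $\|e_2\|\le\|e_1\|+CK^2\|e_1\|^{\theta/4}+2\zeta$. Choose the power $\zeta$ so that both bounds are below $\delta^2$.

**The first layer is ready.** For a good neuron, $u_r=u(b_r)$, where $u(b)=|b|/(\sigma'(b)B(1-\rho))$ is Lipschitz. The neuron's kink is $k(b_r)$, where $k(b)=-b/\beta_\chi(u(b))$. By (B.5),
$$|k(b)-k(b')|\le CK^2|b-b'|^\theta.$$
The values $k(\pm b_0)$ have opposite signs and modulus at least $R+3$. So the midpoint of any interval $I$ in condition 1 equals $k(b)$ for some $b\in[-b_0,b_0]$. By (B.6), a good neuron has its kink within $CK^2\delta^\theta\le K^{-3}/2$ of that midpoint. Together with (B.5) and (B.8), this proves condition 1.

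For condition 2, take good neurons with biases in $[0,4\delta]$ and $[-4\delta,0]$. They share $\chi$, so their signs $s_r$ are opposite. Name them $r_+$ and $r_-$ accordingly. By (B.8) and Hölder continuity,
$$w_{r_+}^{(2)}-w_{r_-}^{(2)}=2(1+\kappa)B(1-\rho)\,v+O(\delta^\theta),\qquad|b_{r_+}-b_{r_-}|\le8\delta.$$
Since $\delta^\theta\le K^{-17}$, condition 2 holds. Lemma 5.4 now gives test error at most $4\rho\varepsilon/\log2\le6\rho\varepsilon$.

**Finite samples.** Use a fresh batch at each step, split into disjoint pairs in Phase 1. While the previous steps have been accurate, a single-sample gradient has second moment at most $mP^2d$ in Phase 1 and $mK^6$ in Phase 2. A batch of size $n$ thus has mean squared error at most $d\,\mathrm{poly}(K)/n$. Markov's inequality and a union bound over the $\mathrm{poly}(K)$ steps finish the proof. ∎

## Appendix C: Detailed Proofs for Early Stopping

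### C.1 Proof of Lemma 5.5

Write $x_j=x_j^\circ+S_j\,(v',\dots,v')$, where $S_j=P^{-1}\sum_p\langle v',x_j^{(p)}\rangle$. The position of the largest $t_p$ does not depend on the mean of the $t_p$, and shifting preserves this mean. So $S_j\sim N(0,1/P)$ is independent of $x_j^\circ$ and of the type of the example.

Condition on $\lambda$, $g$, both types, $x_1^\circ$, $x_2^\circ$ and $\lambda S_1+(1-\lambda)S_2$. This determines $z$. Each $S_j$ remains Gaussian, with variance at least
$$\frac{\min\{\lambda,1-\lambda\}^2}{P(\lambda^2+(1-\lambda)^2)}\ge\frac{\lambda_0^2}P.$$
If $x_j$ is rare, adding $\pi/\gamma$ to $S_j$ flips $y_j$. Apply Lemma A.1 and then the tower property. ∎

### C.2 Proof of Theorem 4.4

Define a reference experiment as follows. Standard queries are answered from $\mathcal D_0$. Mixup queries are answered from $\mathcal D$ with the rare labels replaced by fair coins. Given $v'$, the output is independent of the sign of $\phi$, so its expected rare error is exactly $1/2$.

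We compare the two experiments using (A.4). In the reference experiment, every standard query precedes all Mixup queries and is therefore independent of $v'$. Lemma 5.1, which holds for either sign of $\phi$, bounds its mean squared discrepancy by $CPd\,e^{-\Lambda/16}$.

For a Mixup query, write $q(z,y)=q_0(z)+yq_1(z)$ with $|q_1|\le1+\|z\|$. Its discrepancy is
$$\mathbb E\big[\big(gy_1\mathbf 1\{x_1\text{ rare}\}+(1-g)y_2\mathbf 1\{x_2\text{ rare}\}\big)q_1(z)\big].$$
By Lemma 5.5 this has modulus at most $\omega(1+\sqrt{Pd})$.

Since $\lambda_0\le1/2$, the averaged KL divergence is at most $CTPd\,\tau^{-2}e^{-\lambda_0^2\Lambda/4}$. Pinsker's inequality completes the proof. ∎

### C.3 Proof of Proposition 5.6

For fixed $\lambda$, Assumption 3.2 means that $\lambda$, $1-\lambda$ and $2\lambda-1$ all exceed $u_0$. Hence $c_\chi(\cdot)$ and $\beta_\chi(\cdot)$ are constant on $[0,u_0]$.

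Let $\tilde y_c$ be $\tilde y$ with the rare labels replaced by zero. By Lemma 5.5 and (B.1), substituting $\tilde y_c$ for $\tilde y$ changes $G(w,b)$ by at most $P\omega\le K^{-21}$. After this substitution the patches $p\ne1$ contribute zero. Indeed, given the types, the common labels are fair coins independent of these patches.

For a good neuron put $G_r^*=\mathbb E[\tilde y_c\,\sigma'(s_rZ_1)z^{(1)}]$. Flipping all common labels shows that
$$\langle G_r^*,v\rangle=\tfrac12(1+\kappa)\,\mathbb E[\tilde y_cZ_1]=\tfrac12(1+\kappa)B(1-\rho)>0.$$

Suppose that a filter $w$ satisfies
$$s_r\langle w,v\rangle\ge\tfrac34|\alpha_r|,\qquad R\|\Pi w\|<b_0/2.\tag{C.1}$$
If $\tilde y_c\ne0$, then $|Z_1|\ge u_0$ and so $|\langle w,v\rangle Z_1|\ge3b_0/2$. By (B.2), the preactivation at patch 1 then has the sign of $s_rZ_1$, outside an event of probability $4K^{-49}$. Thus (B.1) gives
$$\|G(w,b_r)-G_r^*\|\le2K^{-21}.$$
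Taking $w=\alpha_rv$ shows that $s_rG_r^*$ is within $2K^{-21}$ of $(\alpha_r+c_\chi(0))v+\beta_*v'$.

Since $T_0\le K/6$, we may use (B.7) throughout. Starting from (B.8), induction gives
$$\|w_r^{(i)}-\alpha_rv-(i-1)s_rG_r^*\|\le\delta^2+i(2\zeta+2K^{-21})\le K^{-18}\qquad(1\le i\le T_0).$$
Condition (C.1) persists along the induction because $\langle G_r^*,v\rangle>0$ and $RT_0|\beta_*|\le10c\le b_0/3$.

Therefore $w_r^{(T_0)}$ is within $K^{-17}$ of
$$\big(T_0\alpha_r+(T_0-1)c_\chi(0)\big)v+(T_0-1)\beta_*v'.$$
We have $(T_0-1)|\beta_*|(R+3)\le b_0$. So (B.6) gives condition 1 with slope $(T_0-1)\beta_*$, and condition 2 with $\Delta=T_0(1+\kappa)B(1-\rho)$. Lemma 5.4 applies. ∎

### C.4 Proof of Corollary 4.5

The lower bounds follow from Theorem 4.4, with $\Lambda=d$ in the first regime and $\Lambda=\log^2d$ in the second.

For the upper bound, take $\phi(t)=\pm(C/\varepsilon)^2\cos(\gamma t)$. By (A.2) it satisfies the conditions of Theorem 4.3 with $L=O(\gamma/\varepsilon^2)$. Choose $\varepsilon=1/(6d)$ in the first regime and $\varepsilon=1/(6\log d)$ in the second. Then $K=\mathrm{poly}(d)$ or $K=\mathrm{polylog}(d)$, respectively, and $\rho\log K\to0$.

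Each Phase 1 gradient coordinate is a Mixup query. Each Phase 2 coordinate, divided by $K^3$, is a standard query. An inverse-polynomial $\tau$ keeps all gradient errors below $\tau_0$ with probability at least $1-1/K$. Thus early-stopped Mixup is a $(T,\tau)$-method with $T/\tau^2\le\mathrm{poly}(d)$. ∎

## References

- E. Abbe, E. Boix-Adserà and T. Misiakiewicz (2022). The merged-staircase property. *COLT*.
- E. Abbe, E. Cornacchia and A. Lotfi (2023). Provable advantage of curriculum learning on parity targets with mixed inputs. *NeurIPS*.
- E. Abbe and C. Sandon (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.
- J. Bruna, O. Regev, M. J. Song and Y. Tang (2021). Continuous LWE. *STOC*.
- L. Carratino, M. Cissé, R. Jenatton and J.-P. Vert (2022). On Mixup regularization. *JMLR*.
- M. Chidambaram, X. Wang, Y. Hu, C. Wu and R. Ge (2022). Towards understanding the data dependency of Mixup-style training. *ICLR*.
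- M. Chidambaram, X. Wang, C. Wu and R. Ge (2023). Provably learning diverse features in multi-view data with midpoint Mixup. *ICML*.
- E. Cornacchia, D. Mikulincer and E. Mossel (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. *COLT*.
- A. Damian, J. D. Lee and M. Soltanolkotabi (2022). Neural networks can learn representations with gradient descent. *COLT*.
- A. Daniely and E. Malach (2020). Learning parities with neural networks. *NeurIPS*.
- B. Kiani, T. Le, H. Lawrence, S. Jegelka and M. Weber (2024). On the hardness of learning under symmetries. *ICLR*.
- H. Lawrence, E. Hofgard, V. Portilheiro, Y. Chen, T. Smidt and R. Walters (2025). To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349.
- Z. Liu, Z. Wang, H. Guo and Y. Mao (2023). Over-training with Mixup may hurt generalization. *ICLR*.
- J. Oh and C. Yun (2023). Provable benefit of Mixup for finding optimal decision boundaries. *ICML*.
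- J. Oh and C. Yun (2024). Provable benefit of Cutout and CutMix for feature learning. *NeurIPS*.
- O. Shamir (2018). Distribution-specific hardness of learning neural networks. *JMLR*.
- H. Shao, O. Montasser and A. Blum (2022). A theory of PAC learnability under transformation invariances. *NeurIPS*.
- L. Song, S. Vempala, J. Wilmes and B. Xie (2017). On the complexity of learning neural networks. *NeurIPS*.
- M. J. Song, I. Zadik and J. Bruna (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.
- H. Yu, H. Wang and J. Wu (2021). Mixup without hesitation. *ICIG*.
- H. Zhang, M. Cissé, Y. Dauphin and D. Lopez-Paz (2018). mixup: Beyond empirical risk minimization. *ICLR*.
- L. Zhang, Z. Deng, K. Kawaguchi, A. Ghorbani and J. Zou (2021). How does Mixup help with robustness and generalization? *ICLR*.
- D. Zou, Y. Cao, Y. Li and Q. Gu (2023). The benefits of Mixup for feature learning. *ICML*.
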